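# The Universal Learning Curve Holds for Almost Every Teacher, above a Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

Amari and Murata showed that the entropic generalization and training errors of a regular stochastic machine behave as $H_0^*\pm m^*/(2t)$. Neural networks are not regular, and the law is known to fail for particular true machines, or teachers. This paper asks how large the set of such teachers is. If a machine with $m$ parameters and $n$ inputs is of class $C^s$ with $s>\min(m,n)/2$, the law is proved to hold for almost every teacher. The parameter set may be any compact set, and nothing is assumed about identifiability, the Fisher information, or the Hessian. The threshold is sharp: for every $s<\min(m,n)/2$ there is a $C^s$ machine for which both curves are polynomially slower than $1/t$ on a nonnegligible set of teachers. For analytic machines, the Bayes and Gibbs algorithms are shown to have the same gap $m^*/t$ between the two errors for almost every teacher.

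## 1 Introduction

Suppose a stochastic machine is trained by maximum likelihood on $t$ examples from a teacher that it may be unable to represent. Amari and Murata (1993) found that

$$\langle e(t)\rangle_{\rm gen}=H_0^*+\frac{m^*}{2t}+o\Big(\frac1t\Big),\qquad \langle e(t)\rangle_{\rm train}=H_0^*-\frac{m^*}{2t}+o\Big(\frac1t\Big),\tag{1.1}$$

where $H_0^*$ is the least entropic loss attainable in the model. They called the law universal because it does not depend on the architecture. Its scope has been studied in three ways.

The first is regular asymptotics (Takeuchi 1976; Murata *et al.* 1994). It requires an identifiable optimal parameter with an invertible Hessian $K^*$. It gives $m^*={\rm tr}(K^{*-1}G^*)$, where $G^*$ is the covariance of the score.

The second is the study of singular machines, which has produced many violations of (1.1). Redundant hidden units change the coefficient and can introduce a factor $\log t$ (Fukumizu 2003; Amari *et al.* 2006). Teachers outside the model can give learning curves of order $t^{-2/3}$ or $t^{-1/2}$ (Watanabe 2010; Nagayasu and Watanabe 2022). The general theory of Watanabe (2009, 2018) assumes an analytic machine and a variance condition on the teacher.

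The third gives rates without constants, either for all teachers (Hanneke and Xu 2025) or for teachers in a favorable geometric position (Mendelson 2008).

Here we fix an arbitrary machine and ask whether (1.1) holds for *almost every* teacher. This does not reduce to the regular theory, because the best approximation can be singular for an open set of teachers. The answer depends on the smoothness of the machine, the number $m$ of parameters, and the number $n$ of inputs.

**Theorem.** *Convergence Theorem for Almost Every Teacher. Every $C^s$ machine with $s>\min(m,n)/2$ obeys (1.1), with a finite $m^*$, for almost every teacher.*

**Theorem.** *Sharpness Theorem. This is false for every $s<\min(m,n)/2$.*

**Theorem.** *Gap Theorem. For an analytic machine and almost every teacher, the maximum likelihood, Bayes, and Gibbs algorithms all satisfy*

$$\langle e(t)\rangle_{\rm gen}-\langle e(t)\rangle_{\rm train}=\frac{m^*}{t}+o\Big(\frac1t\Big).$$

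The first theorem covers networks of any depth and width with smooth activations. By the second, with 100 parameters and 100 inputs, 49 derivatives are not enough.

The starting point is that $H_0^*$ is a concave function of the teacher, whatever the machine. In finite dimensions it is therefore twice differentiable almost everywhere (Alexandrov 1939). Several earlier works are close to this idea. Shapiro (2000) obtains the bias of an empirical optimum from an assumed second-order expansion of the optimal value. Hansen and Sokol (2014) apply Alexandrov's theorem to the degrees of freedom of least squares over a closed subset of Euclidean space. Semialgebraic problems are known to be nondegenerate under generic linear perturbations (Bolte *et al.* 2011), and such nondegeneracy yields asymptotic normality (Davis *et al.* 2024). For finitely many input patterns, our first theorem is a short step from these ideas.

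For continuous inputs the teachers form an infinite-dimensional space, where Alexandrov's theorem fails (Matoušková and Zajíček 1998; see Bogachev and Goldys 2006 for weaker substitutes). Moreover, the sampling error resembles white noise, which is rougher than any teacher. The main step of this paper controls that noise by a maximal inequality for an Ornstein–Uhlenbeck process on the space of teachers. The use of the ergodic theorem to get maximal inequalities in high dimensions follows Stein and Strömberg (1983). The counterexample uses nested cubes in the manner of Whitney (1935). To our knowledge, neither the law for almost every teacher nor its threshold has been given before.

## 2 Stochastic Machines and Negligible Sets of Teachers

The input $x$ has an arbitrary fixed distribution $p$ with compact support $X\subset\mathbf R^n$. The output is coded as $y\in\{0,1\}$. A machine consists of a compact set $W\subset\mathbf R^m$ and a continuous function $f_w(x)=f(x,w)$. It emits 1 with probability $k(f_w(x))$, where $k(f)=1/(1+e^{-f})$. Its log likelihood is

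$$l_w(x,y)=yf_w(x)-\psi(f_w(x)),\qquad \psi(f)=\log(1+e^f).\tag{2.1}$$

The machine is $C^s$, or analytic, if $f$ is so on a neighborhood of $X\times W$. Noninteger $s$ refers to Hölder classes.

A teacher is a function $q\in C(X)$ with $0<q<1$, giving the true probability of $y=1$. For every $q\in C(X)$ put

$$L_q(w)=\int\{qf_w-\psi(f_w)\}\,dp,\qquad \Psi(q)=\max_{w\in W}L_q(w).\tag{2.2}$$

The function $\Psi$ is convex and Lipschitz, and $H_0^*=-\Psi(q)$. The excess loss of $w$ is $R(w)=\Psi(q)-L_q(w)$. We write $w^*$ for any point with $R(w^*)=0$, and $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(p)$.

"Almost every" has its standard infinite-dimensional meaning (Christensen 1972; Hunt *et al.* 1992). A set of teachers is *negligible* if it lies in a Borel set $B\subset C(X)$ for which some random function $g\in C(X)$ satisfies

$$\Pr(q_0+g\in B)=0\quad\text{for every }q_0\in C(X).\tag{2.3}$$

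Negligible sets have no interior and are closed under countable unions. When $X$ is finite, they are the sets of Lebesgue measure zero.

Smoothness enters through one property. Call a machine *factorizable* if $f(x,w)=\mathbf u(x)\cdot\mathbf v(w)$ for Hölder continuous maps $\mathbf u,\mathbf v$ into a separable Hilbert space.

**Proposition.** *The following machines are factorizable:*

*(a) every $C^s$ machine with $s>\min(m,n)/2$;*

*(b) every machine with finite $X$, after reparameterization;*

*(c) every feedforward ReLU network with $n\le2$.*

## 3 Generalization Error and Training Error for Almost Every Teacher

Let $P$ denote expectation over a new example, and $P_t$ the average over $t$ independent training examples. Let $\hat w_t$ be any measurable maximizer of $P_tl_w$. The two errors are

$$\langle e(t)\rangle_{\rm gen}=-E[Pl_{\hat w_t}]=H_0^*+E\,R(\hat w_t),\qquad
\langle e(t)\rangle_{\rm train}=-E[P_tl_{\hat w_t}]=H_0^*-E\,D_t,\tag{3.1}$$

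where $D_t=P_t(l_{\hat w_t}-l_{w^*})$.

**Theorem 1.** *Convergence Theorem for Almost Every Teacher. For a factorizable machine, the following hold for almost every teacher.*

*(a) All optimal parameters give the same function $f^*$, and $\|f_w-f^*\|^2\le C R(w)$ for some $C$ and all $w$.*

*(b) The learning curves obey (1.1) with a finite $m^*\ge0$.*

*(c) The symmetry holds sample by sample, in the sense that $t\,E|R(\hat w_t)-D_t|\to0$. Both $2tR(\hat w_t)$ and $2tD_t$ converge in distribution to $\sum_i\mu_i\zeta_i^2$, where the $\zeta_i$ are independent standard normal variables, $\mu_i\ge0$, and $\sum_i\mu_i=m^*$.*

The coefficient involves no derivatives in $w$. The proof constructs an orthonormal system $\phi_1,\phi_2,\dots$ whose closed span contains every $f_w$. Let $A_{ij}$ be the second derivative of $\Psi$ at $q$ in the directions $\phi_i,\phi_j$, and let $z=y-k(f^*(x))$ be the residual. Then

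$$m^*={\rm tr}(AG),\qquad G_{ij}={\rm Cov}(z\phi_i,z\phi_j).\tag{3.2}$$

At a regular optimum, put $S_{ji}=(\phi_j,\partial f/\partial w_i)$. Then $A=SK^{*-1}S^T$ and $G^*=S^TGS$, so (3.2) reduces to ${\rm tr}(K^{*-1}G^*)$.

A small network shows that the theorem is not a statement about regular optima. Take $X=\{1,2\}$ and

$$f=w_3\tanh(w_1x)+(1-w_3)\tanh(w_2x),\qquad W=[0,1]^3.$$

The pairs $(f_w(1),f_w(2))$ fill the convex hull of an arc of the strictly concave curve $(u,2u/(1+u^2))$. If the logits of the teacher lie slightly above the interior of the arc, the best approximation lies on the arc and needs only one hidden unit. On this open set of teachers, no optimal parameter is isolated.

An exceptional set is unavoidable. If $W$ consists of two distinct machines that tie, $E D_t$ has order $t^{-1/2}$.

## 4 Learning Curves below the Threshold

**Theorem 2.** *Sharpness Theorem. Let $0<s<\min(m,n)/2$. There are a $C^s$ machine, with $W=[0,1]^m$ and uniform inputs on $[0,1]^n$, and an $\varepsilon>0$ such that the teachers satisfying both*

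$$\langle e(t)\rangle_{\rm train}\le H_0^*-t^{-1+\varepsilon}\quad\text{for all large }t,\tag{4.1}$$

$$\langle e(t)\rangle_{\rm gen}\ge H_0^*+t^{-1+\varepsilon}\quad\text{for infinitely many }t\tag{4.2}$$

*form a nonnegligible set. This remains true if any other estimator with values in $W$ is used in (4.2).*

A count explains the threshold. Put $d=\min(m,n)$. At scale $\rho$, a $C^s$ machine can choose among about $\rho^{-d}$ orthogonal features of size $\rho^s$. By Bessel's inequality, a fixed perturbation of the teacher has coefficients $O(\rho^{d/2})$ on most of them. It changes the loss of a typical choice by $O(\rho^{s+d/2})$, while the variance of that loss is about $\rho^{2s}$. The rate $1/t$ needs differences in loss at least comparable to their variance. When $s<d/2$, the perturbation is too weak to break near ties.

## 5 Bayes and Gibbs Algorithms

Let $W$ be a cube with the uniform prior. The Bayes algorithm predicts with the posterior average of $e^{l_w}$. The Gibbs algorithm predicts with one parameter drawn from the posterior. Their errors are the expected entropic losses on a new example and on the training examples.

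**Theorem 3.** *Gap Theorem. For an analytic machine and almost every teacher, there is a rational $\lambda\ge0$ such that the following limits hold, with the $m^*$ of Theorem 1.*

| Algorithm | $\lim t(\langle e(t)\rangle_{\rm gen}-H_0^*)$ | $\lim t(\langle e(t)\rangle_{\rm train}-H_0^*)$ |
|---|---|---|
| Maximum likelihood | $m^*/2$ | $-m^*/2$ |
| Bayes | $\lambda$ | $\lambda-m^*$ |
| Gibbs | $\lambda+m^*/2$ | $\lambda-m^*/2$ |

Watanabe (2009, 2018) expresses the last two rows through $\lambda$ and a second constant, the singular fluctuation, assuming relatively finite variance. Theorem 1(a) shows that this assumption holds for almost every teacher. Theorem 3 identifies the singular fluctuation as $m^*/2$, even when the optimum is singular. The values $\lambda=m/2$ and $m^*=m$ give the faithful curves of Amari and Murata.

## Conclusions

Above the smoothness $\min(m,n)/2$, singularities can violate the symmetric $1/t$ law only on a negligible set of teachers. The effective number of parameters is a trace of the curvature of $H_0^*$ as a function of the teacher. Below that smoothness, the exceptional set need not be negligible.

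The results give no convergence rate that is uniform in the teacher. They also say nothing about a prescribed teacher, such as one that the model represents exactly. Three cases remain open: the endpoint $s=\min(m,n)/2$, ReLU networks with three or more continuous inputs, and the Bayes and Gibbs curves of nonanalytic machines.

## Appendix: Mathematical Proofs

We use standard facts on Gaussian processes from Ledoux and Talagrand (1991), and the following three results.

**Alexandrov's theorem.** A convex function on $\mathbf R^J$ has a second-order Taylor expansion at almost every point.

**Hopf's maximal inequality** (Krengel 1985). If a Markov operator $T$ preserves a probability measure, then for integrable $U$ and $c>0$,

$$\Pr\Big(\sup_{N\ge1}\frac1N\sum_{i<N}T^iU>c\Big)\le \frac{E|U|}{c}.$$

**Chaining inequality.** Let $\mathcal G\ni0$ be a class of functions that is compact in the supremum norm, with covering numbers $N_\infty(u)$. Let ${\rm gw}(\mathcal G)$ be the expected supremum of the centered Gaussian process on $\mathcal G$ with covariance $P(gg')$. For a universal $C$,

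$$\Big(E\sup_{g\in\mathcal G}|(P_t-P)g|^3\Big)^{1/3}\le C\Big(\frac{{\rm gw}(\mathcal G)}{\sqrt t}+\frac1t\int_0^\infty\log N_\infty(u)\,du\Big).\tag{A1}$$

This combines Bernstein's inequality, Theorem 3.5 of Dirksen (2015), and the majorizing measure theorem (Talagrand 2014, Theorem 2.4.1).

**Proof of the Proposition.** (a) Multiply $f$ by a smooth cutoff. Suppose $s>m/2$, and choose $m/2<s_1<s_2<s$. The map $\mathbf u(x)=f(x,\cdot)$ is bounded in the Sobolev space $H^{s_2}(\mathbf R^m)$ and Hölder into $L^2(\mathbf R^m)$. By interpolation it is Hölder into $H^{s_1}$. Let $\mathbf v(w)\in H^{s_1}$ represent evaluation at $w$. It is Hölder by the Sobolev embedding. If $s>n/2$, exchange $x$ and $w$.

(b) Use the vector $(f_w(x))_{x\in X}$ as the parameter.

(c) Each $f_w$ has a bounded number of convex affine pieces, with bounded slopes. After a cutoff, its gradient is bounded in $L^\infty\cap BV$, so $f_w$ is bounded in $H^{s_2}(\mathbf R^n)$ for every $s_2<3/2$. It is Lipschitz in $w$, and $n/2<3/2$, so the argument of (a) applies. ∎

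### A random teacher

For a factorizable machine, let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be the positive eigenvalues of the trace class operator $\int\mathbf u\otimes\mathbf u\,dp$, with orthonormal eigenvectors $\mathbf e_j$. If there are finitely many, all sums below are finite. Put $\phi_j=\mathbf u\cdot\mathbf e_j/\sigma_j$ and $v_j=\mathbf v\cdot\mathbf e_j$. The $\phi_j$ are continuous and orthonormal, and

$$f_w=\sum_j\sigma_jv_j(w)\phi_j\quad\text{in }L^2(p).\tag{A2}$$

Let $\xi_j,\zeta_j$ be independent standard normal variables. The series

$$g=\sum_j\sigma_j\xi_j\phi_j\qquad\text{and}\qquad\sum_j\xi_jv_j$$

have increments with standard deviations at most $|\mathbf u(x)-\mathbf u(x')|$ and $|\mathbf v(w)-\mathbf v(w')|$. By the theorems of Dudley and Itô–Nisio, they converge uniformly almost surely. By the Lévy and Fernique inequalities,

$$\Xi_J=\sup_{J'>J}\Big\|\sum_{J<j\le J'}\xi_jv_j\Big\|_\infty$$

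is integrable, and $E\,\Xi_J\to0$.

For $J\ge0$, $\tau>0$ and $q\in C(X)$, define

$$B_J=\sum_{j>J}\sigma_j\zeta_jv_j,\qquad S_{J,\tau}=E_\zeta\max_w\{L_q+\sqrt\tau B_J\}-\Psi(q),\qquad \eta_J=\sup_{\tau>0}\frac{S_{J,\tau}}{\tau}.$$

By Jensen's inequality, $S_{J,\tau}$ is nonnegative and nonincreasing in $J$. For $a\in\mathbf R^J$ write $\phi_a=\sum_{j\le J}a_j\phi_j$. Call $q$ *typical* if

(i) for every $J$, the function $a\mapsto\Psi(q+\phi_a)$ has a second-order expansion at $0$;

(ii) $\eta_0<\infty$ and $\eta_J\to0$.

Both are Borel conditions on $q$.

**Lemma 1.** *For every $q_0\in C(X)$, the function $q=q_0+g$ is almost surely typical.*

*Proof.* Given $(\xi_j)_{j>J}$, the first $J$ coefficients of $g$ have a density. Alexandrov's theorem therefore gives (i).

For (ii), fix $J$. By (A2), $L_q=L_{q_0}+\sum_j\sigma_j^2\xi_jv_j$. Let $F(\xi)=\Psi(q)$, which is integrable. Put $u_j=\tau/\sigma_j^2$, and let $T_\tau$ be the Markov semigroup that fixes $\xi_1,\dots,\xi_J$ and replaces each later $\xi_j$ by

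$$e^{-u_j/2}\xi_j+\sqrt{1-e^{-u_j}}\,\zeta_j.$$

It preserves the law of $\xi$. The replacement turns $L_q$ into

$$L_q+\sqrt\tau B_J-\tau\sum_{j>J}\alpha_j\xi_jv_j-\tau\sum_{j>J}\beta_j\zeta_jv_j,$$

where

$$\alpha_j=\frac{1-e^{-u_j/2}}{u_j},\qquad \beta_j=\frac{\sqrt{u_j}-\sqrt{1-e^{-u_j}}}{u_j}.$$

The $\alpha_j$ are nonincreasing and lie in $[0,1/2]$. By Abel summation, the first sum has supremum norm at most $\Xi_J$. Also $0\le\beta_j\le\min(u_j^{-1/2},u_j^{1/2}/2)\le1$. By the contraction principle, the second sum has expected supremum norm at most $E\,\Xi_J$. Hence $U_\tau=(T_\tau F-F)/\tau$ satisfies

$$|U_\tau-S_{J,\tau}/\tau|\le\Xi_J+E\,\Xi_J.\tag{A3}$$

Since $EU_\tau=0$ and $S_{J,\tau}\ge0$, it follows that $E|U_\tau|\le4E\,\Xi_J$.

The ergodic averages telescope: $N^{-1}\sum_{i<N}T_\tau^iU_\tau=U_{N\tau}$. Apply Hopf's inequality and let $\tau\downarrow0$ through powers of 2. The supremum of $U_\tau$ over all positive dyadic rationals then exceeds $c$ with probability at most $4E\,\Xi_J/c$. As $S_{J,\tau}$ is continuous in $\tau$, (A3) and Markov's inequality give

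$$\Pr(\eta_J>2c)\le 6E\,\Xi_J/c.$$

Thus $\eta_0<\infty$ almost surely, and the monotone sequence $\eta_J$ tends to $0$ almost surely. ∎

### The loss near the optimum

Almost every teacher is typical by Lemma 1. Fix a typical teacher.

For any optimal $w^*$, the vector $((f_{w^*},\phi_j))_{j\le J}$ is a subgradient at $0$ of the function in (i), and so equals its gradient. By (A2) and continuity, $f^*=f_{w^*}$ is unique on $X$. Put

$$\Delta_w=f_w-f^*,\qquad \Delta_w^J=\Delta_w-\sum_{j\le J}(\Delta_w,\phi_j)\phi_j,\qquad W_r=\{w:R(w)\le r\}.$$

By compactness, $\delta(r)=\sup_{W_r}\|\Delta_w\|_\infty\to0$ as $r\to0$.

The definition of $\eta_J$ gives $\sqrt\tau\,E\sup_{W_r}B_J-r\le\eta_J\tau$ for all $\tau$. Therefore

$$E\sup_{W_r}B_J\le2\sqrt{\eta_Jr}.\tag{A4}$$

The increments of $B_J$ have standard deviation $\|\Delta_w^J-\Delta_{w'}^J\|$. Restricting the supremum to $\{w,w^*\}$ gives

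$$\|\Delta_w^J\|^2\le8\pi\eta_JR(w).\tag{A5}$$

For $h\in C(W)$ with $h(w^*)=0$, define the nonnegative convex functional

$$D(h)=\max_w\{h(w)-R(w)\}.$$

Write $[a]$ for the function $w\mapsto(\phi_a,\Delta_w)$. By (i),

$$D([a])=\Psi(q+\phi_a)-\Psi(q)-(\phi_a,f^*)=\tfrac12a^TA_Ja+o(|a|^2),\tag{A6}$$

with $A_J$ positive semidefinite. Since $\Psi$ is Lipschitz, $D([a])=O(|a|^2)$ on all of $\mathbf R^J$.

Take $a=\sqrt\tau(\zeta_1,\dots,\zeta_J)$. Jensen's inequality gives $ED([a])\le S_{0,\tau}$, and letting $\tau\to0$ gives ${\rm tr}A_J\le2\eta_0$. The $A_J$ are thus the corners of a positive trace class operator $A$ on $\ell^2$, and converge to it in trace norm. The operator $G$ of (3.2) satisfies $0\le G\le I$, because $|z|\le1$.

**Lemma 2.** *Let $\rho_w(x,y)$ be Hölder in $w$ in the supremum norm, with $\sup_{W_r}\|\rho_w\|_\infty\to0$ as $r\to0$. Suppose ${\rm gw}\{\rho_w:w\in W_r\}^2/r$ is bounded and has upper limit at most $\eta$ as $r\to0$. Then, for a universal $C$ and all real $\alpha$,*

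$$\limsup_{t\to\infty}\ t\,E\,D\big(\alpha(P_t-P)\rho\big)\le C\alpha^2\eta.$$

*Proof.* Put $M(r)=\sup_{W_r}|(P_t-P)\rho_w|$ and $r_i=2^ic/t$, where $c>0$. Split $W$ into $W_{r_0}$ and the shells $r_{i-1}<R\le r_i$. Using $(u-r)_+\le u^3/r^2$ for $u\ge0$, we get

$$D\big(\alpha(P_t-P)\rho\big)\le|\alpha|M(r_0)+\sum_{i\ge1}\frac{|\alpha|^3M(r_i)^3}{r_{i-1}^2}.$$

The covering numbers of $\{\rho_w:w\in W_r\}$ are polynomially bounded, uniformly in $r$, and the diameter of this class tends to $0$ with $r$. The integral in (A1) is therefore bounded and tends to $0$ with $r$.

By (A1), $t$ times the expectation of the $i$th term is $O(2^{-i/2})$, uniformly in $t$. We may thus take upper limits term by term, which gives

$$C\big(|\alpha|\sqrt{\eta c}+|\alpha|^3\eta^{3/2}/\sqrt c\big).$$

Take the infimum over $c$. ∎

**Proof of Theorem 1.** Part (a) follows from the uniqueness of $f^*$ and (A5) with $J=0$.

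Put $Z_t(w)=(P_t-P)(l_w-l_{w^*})$, so that $D_t=D(Z_t)$. For fixed $J$, write

$$l_w-l_{w^*}=z(\Delta_w-\Delta_w^J)+\rho_w,\qquad
\rho_w=z\Delta_w^J-\{\psi(f^*+\Delta_w)-\psi(f^*)-k(f^*)\Delta_w\}.$$

Accordingly $Z_t=[a_t]+V_t$, where $a_t=((P_t-P)(z\phi_j))_{j\le J}$ and $V_t=(P_t-P)\rho$. Since $0\le\psi''\le1$, for $w,w'\in W_r$ we have

$$\{P(\rho_w-\rho_{w'})^2\}^{1/2}\le\|\Delta_w^J-\Delta_{w'}^J\|+\delta(r)\|\Delta_w-\Delta_{w'}\|.$$

Compare with the process $\sqrt2\{B_J+\delta(r)B_0'\}$, where $B_0'$ is an independent copy of $B_0$. The Sudakov–Fernique inequality and (A4) give

$${\rm gw}\{\rho_w:w\in W_r\}\le2\sqrt{2r}\,\{\sqrt{\eta_J}+\delta(r)\sqrt{\eta_0}\}.$$

Lemma 2 therefore yields

$$\limsup_t\ tED(\alpha V_t)\le C\alpha^2\eta_J.\tag{A7}$$

Put $Y_{t,J}=t\,a_t^TA_Ja_t$, whose mean is ${\rm tr}(A_JG)\le2\eta_0$. By (A6) and $E|a_t|^4=O(t^{-2})$,

$$E\big|tD(\alpha[a_t])-\tfrac12\alpha^2Y_{t,J}\big|\to0.\tag{A8}$$

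For $0<\theta\le1/2$, convexity gives

$$(1+\theta)D\Big(\frac{\alpha[a_t]}{1+\theta}\Big)-\theta D\Big(-\frac{\alpha V_t}{\theta}\Big)\le D(\alpha Z_t)\le(1-\theta)D\Big(\frac{\alpha[a_t]}{1-\theta}\Big)+\theta D\Big(\frac{\alpha V_t}{\theta}\Big).$$

By (A7) and (A8), the upper limit of $E|tD(\alpha Z_t)-\frac12\alpha^2Y_{t,J}|$ is at most $C\alpha^2(\theta\eta_0+\eta_J/\theta)$. Let $J\to\infty$ and then $\theta\to0$ to obtain

$$\lim_{J}\limsup_t E\big|tD(\alpha Z_t)-\tfrac12\alpha^2Y_{t,J}\big|=0.\tag{A9}$$

With $\alpha=1$ this gives $tED_t\to{\rm tr}(AG)/2$, which is the training curve.

By the central limit theorem, $Y_{t,J}$ converges in distribution to $\zeta^TG^{1/2}A_JG^{1/2}\zeta$. These quadratic forms converge in $L^1$ as $J\to\infty$, by trace norm convergence. Thus $2tD_t$ has the limit stated in (c), where the $\mu_i$ are the eigenvalues of $G^{1/2}AG^{1/2}$.

For the generalization error, evaluate the maximum defining $D(\alpha Z_t)$ at $\hat w_t$:

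$$D(\alpha Z_t)\ge\alpha D_t+(\alpha-1)R(\hat w_t).$$

By (A9), $D(\alpha Z_t)=\alpha^2D_t+o(1/t)$ in $L^1$. Taking $\alpha=1\pm\theta$ places $R(\hat w_t)$ between $(1-\theta)D_t$ and $(1+\theta)D_t$, up to $o(1/t)$ in $L^1$. Letting $\theta\to0$ completes (b) and (c). ∎

**Proof of Theorem 2.** Put $d=\min(m,n)$ and choose $s<s'<d/2$. The machine depends only on the first $d$ coordinates of $x$ and of $w$. For a large power of two $M$, put

$$N=M^d,\qquad r_b=(2M)^{-s'b},\qquad \gamma=2^{-d/2}r_1.$$

Since $2s'<d$, we can arrange that $N\ge20$, $r_1\le1/5$ and $\gamma^2N\ge8$.

*The machine.* Build a tree of parameter cubes with root $[0,1]^d$. Divide each cube into $N$ equal subcubes, and take as its children the concentric cubes of half their side. For each node $\nu$ of level $b\ge1$, let $\chi_\nu$ be a smooth function with values in $[0,1]$ that equals 1 on the cube of $\nu$ and is supported inside the doubled cube. Take all these to be scaled copies of one function.

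In the input space, divide $[2^{-b},2^{1-b}]\times[0,2^{-b}]^{d-1}$ into $2^dN^b$ equal cubical cells. Inside cell $i$ place a scaled copy $\beta_{b,i}$ of a fixed nonzero smooth bump with values in $[0,1]$. Assign to the nodes of level $b$ distinct nonconstant rows $(H_{\nu i})_i$ of the Sylvester–Hadamard matrix of order $2^dN^b$. Define

$$f(x,w)=\sum_{b\ge1}r_b\sum_{\nu\text{ of level }b}\chi_\nu(w)\sum_i\frac{1+H_{\nu i}}2\,\beta_{b,i}(x).$$

The $b$th term consists of disjointly supported bumps at scale $(2M)^{-b}$, so its $C^s$ norm is $O(r_b(2M)^{sb})$. Hence $f\in C^s$. Also $0\le f\le1$.

The functions $\varphi_\nu=\frac12r_b\sum_iH_{\nu i}\beta_{b,i}$ are orthogonal to each other and to constants. Their norm at level $b$ is $a_b=c_0\gamma^b$ for some $c_0>0$. An infinite branch $\omega=(\omega_1,\omega_2,\dots)$ determines a parameter, and $f_\omega$ is a fixed function plus $\sum_b\varphi_{\omega_b}$. Each $f_\omega$ uses exactly half the cells at every level, so $\int\psi(f_\omega)\,dp$ does not depend on $\omega$. Therefore

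$$L_q(\omega)-L_q(\omega')=(q,f_\omega-f_{\omega'}).\tag{A10}$$

For any $w$, the nodes with $\chi_\nu(w)>0$ lie along a single branch. Complete it by a fixed rule to a branch $\omega(w)$. Then $f_w\le f_{\omega(w)}$. If $q>k(1)$, the function $qf-\psi(f)$ increases on $[0,1]$, and so $L_q(w)\le L_q(\omega(w))$.

*The teachers.* Choose $\omega$ uniformly at random. Fix any $h\in C(X)$ with $\|h\|_\infty\le\delta_0=\min\{0.05,\ c_0/(8\sqrt N)\}$, and put

$$q_\omega=0.85+\sum_b2^{-b}\varphi_{\omega_b},\qquad q=q_\omega+h.$$

Then $k(1)<0.75\le q\le0.95$.

Let $\mathcal E_b$ be the squared norm of the projection of $h$ on the span of the $\varphi_\nu$ with $\nu$ a strict descendant of $\omega_{b-1}$, where $\omega_0$ is the root. Bessel's inequality gives $E\,\mathcal E_b\le\delta_0^2N^{1-b}$. By Markov's inequality, with probability at least $3/4$,

$$\mathcal E_b\le2^{b+2}\delta_0^2N^{1-b}\le(2^{-b}a_b/4)^2\quad\text{for all }b\ge1.\tag{A11}$$

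If $\omega'$ first differs from $\omega$ at level $b$, orthogonality gives

$$2a_b^2\le\|f_\omega-f_{\omega'}\|^2\le4a_b^2,\qquad 2^{-b}a_b^2\le(q_\omega,f_\omega-f_{\omega'})\le2^{1-b}a_b^2.$$

Under (A11), $h$ contributes at most $\frac122^{-b}a_b^2$ in absolute value to (A10). So $\omega$ is optimal, and

$$\tfrac12\,2^{-b}a_b^2\le R(\omega')\le\tfrac52\,2^{-b}a_b^2.\tag{A12}$$

Let $t_b=\lfloor c_14^b/a_b^2\rfloor$ for a small constant $c_1$. These numbers grow geometrically, so $2^b\asymp t_b^{2\varepsilon}$ for some $\varepsilon>0$.

*Training error.* Assume (A11), let $t_{b-1}<t\le t_b$, and put $Y=l_{\omega'}-l_\omega$. Then $|Y|\le1$. Its variance is of order $a_b^2$, the lower bound coming from the label noise. By (A12), its mean is $O(a_b/\sqrt t)$ in absolute value. Since $ta_b^2\asymp4^b\to\infty$, the Berry–Esseen theorem gives, for large $b$,

$$ED_t\ge E(P_tY)_+\ge c\,a_b/\sqrt t\ge c'\,2^b/t.$$

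This proves (4.1).

*Generalization error.* Two teachers whose branches agree through level $b-1$ have Kullback–Leibler divergence $O(4^{-b}a_b^2)$ per example. For small $c_1$, their samples of size $t_b$ are within $0.05$ in total variation. Hence, for any estimator, the branch $\omega(\hat w_{t_b})$ passes through $\omega_b$ with probability at most $1/N+0.05\le0.1$, on average over $\omega$.

With probability at least $0.8$ over $\omega$, it therefore misses $\omega_b$ with conditional probability at least $1/2$. By Fatou's lemma, this happens for infinitely many $b$ with probability at least $0.8$. For such $b$, under (A11), inequality (A12) gives

$$ER(\hat w_{t_b})\ge\tfrac14\,2^{-b}a_b^2\ge c\,2^b/t_b.$$

Thus, for each $h$, the teacher $q_\omega+h$ satisfies (4.1) and (4.2) with probability at least $1/2$.

*Nonnegligibility.* Let $B$ be a Borel set containing all teachers that satisfy (4.1) and (4.2), and let $g$ be any random element of $C(X)$. By separability, $g$ falls with positive probability in some ball of radius $\delta_0$, with center $g_0$. Fubini's theorem gives an $\omega$ with $\Pr(q_\omega-g_0+g\in B)>0$. So (2.3) fails. ∎

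**Proof of Theorem 3.** *Volumes.* Fix $J$ and $q\in C(X)$. Let $R_a$ be the excess loss for $q+\phi_a$, and put ${\rm Vol}(a,r)={\rm vol}\{w:R_a(w)\le r\}$. Since $L_{q+\phi_a}(w)$ is affine in $a$ and analytic in $w$, these sets form a globally subanalytic family. By Comte *et al.* (2000), their volume is a polynomial in globally subanalytic functions and their logarithms. For each $a$, Puiseux expansion then gives

$${\rm Vol}(a,r)\sim c(a)\,r^{\lambda(a)}|\log r|^{\kappa(a)}\qquad(r\to0),\tag{A13}$$

with $c>0$, $\lambda\ge0$ rational, and $\kappa\ge0$ an integer.

All these functions are definable in the o-minimal structure $\mathbf R_{\rm an,exp}$. There, definable sets have null boundaries, countable definable sets are finite, and definable functions are continuous almost everywhere (van den Dries and Miller 1996). So near almost every $a$, the exponents are constant and $c$ is continuous.

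For each rational tolerance, consider the set of $a$ where the ratio of the two sides of (A13) is within that tolerance of 1 for all $r<1/i$. These sets are definable and cover $\mathbf R^J$ as $i$ varies, so almost every $a$ is interior to one of them. Hence (A13) holds as a joint limit in $(a,r)$ at almost every $a$.

Now use $\int e^{-tR_a}dw=\int_0^\infty e^{-u}\,{\rm Vol}(a,u/t)\,du$, and condition on $(\xi_j)_{j>J}$ as in Lemma 1. Almost every teacher is typical and satisfies, for every $J$,

$$\int e^{-tR_a}dw\sim I_t:=c\,t^{-\lambda}(\log t)^\kappa\qquad(t\to\infty,\ a\to0).\tag{A14}$$

Fix such a teacher.

*Free energy.* For $\beta>0$ and a finitely supported vector $u$, define

$$\Lambda_t(\alpha,\beta,u)=\log\int\exp\{t\alpha Z_t-t\beta R+\sqrt t\,[u]\}\,dw-\log I_t.$$

We claim that, with $b_t=\alpha\sqrt t\,a_t+u$,

$$\lim_J\limsup_tE\Big|\Lambda_t(\alpha,\beta,u)-\frac{b_t^TA_Jb_t}{2\beta}+\lambda\log\beta\Big|=0.\tag{A15}$$

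First replace $Z_t$ by $[a_t]$. The exponent becomes $\beta t\{D([a])-R_a\}$ with $a=b_t/(\beta\sqrt t)$, and the claim follows from (A6) and (A14). The event that $|a|$ exceeds a fixed small constant has exponentially small probability, and on it the error is $O(t)$.

To restore $V_t$, use the pointwise bound

$$|V_t|\le\theta R+\theta D(V_t/\theta)+\theta D(-V_t/\theta).$$

This changes $\beta$ by at most $|\alpha|\theta$. By (A7), it also adds an error whose mean has upper limit $O(\eta_J/\theta)$. Let $J\to\infty$ and then $\theta\to0$ to get (A15).

*Gibbs algorithm.* Write $\Pi$ for the posterior average. By (A15),

$$E\Lambda_t(\alpha,\beta,0)\to\frac{\alpha^2m^*}{2\beta}-\lambda\log\beta.$$

These functions are convex in $(\alpha,\beta)$, so their derivatives at $(1,1)$ converge. Hence $tE\,\Pi Z_t\to m^*$ and $tE\,\Pi R\to\lambda+m^*/2$. The Gibbs errors are $H_0^*+E\,\Pi R$ and $H_0^*+E\,\Pi(R-Z_t)$, which gives the last row of the table.

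*Bayes algorithm.* We need three facts.

First, (A9) and (A15) give $\log\Pi e^{tR/2}=tD_t+\lambda\log2+o(1)$ in $L^1$, and $tD_t$ is uniformly integrable by Theorem 1. Given the sample, $tR(w)/2-\log\Pi e^{tR/2}$ has an exponential upper tail. So $tR(w)$ is uniformly integrable when $w$ is drawn from the posterior.

Second, (A15) gives

$$\Lambda_t(1,1,u)+\Lambda_t(1,1,-u)-2\Lambda_t(1,1,0)\to u^TAu\quad\text{in }L^1.$$The left side is the log Laplace transform of the difference of two independent posterior draws of the vector $\sqrt t\,((\Delta_w,\phi_j))_j$. Thus each entry of the posterior covariance of that vector tends to $A_{ij}$ in probability. By (A5) and the first fact, the convergence holds in $L^1$.

Third, Lemma 2 applies to $\rho_w=(\Delta_w^J)^2$ with $\eta=0$, by (A4) and $\sup_{W_r}\|\Delta_w^J\|_\infty\to0$. With (A5), this shows that for $P'=P$ or $P_t$ and each $\theta>0$,

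$$P'(\Delta_w^J)^2\le(8\pi\eta_J+\theta)R(w)+o(1/t),\tag{A16}$$

where the remainder is uniform in $w$ and is measured in $L^1$.

Put $Y=l_w-l_{w^*}=z\Delta_w+O(\Delta_w^2)$, which is bounded. The Gibbs error minus the Bayes error is

$$E\,P'(\log\Pi e^Y-\Pi Y)=\tfrac12E\,P'(z^2\,{\rm Var}_\Pi\Delta_w)+O(E\,\Pi P'|\Delta_w|^3),$$

with $P'=P$ for generalization and $P'=P_t$ for training. The last term is $o(1/t)$, by (A16) with $J=0$, the bound $\|\Delta_w\|_\infty\le\delta(R(w))$, and the first fact.

In the main term, treat the first $J$ coordinates of $\Delta_w$ by the second fact and the law of large numbers. Bound the rest by (A16) and the Cauchy–Schwarz inequality. Letting $J\to\infty$ gives

$$tE\,P'(z^2\,{\rm Var}_\Pi\Delta_w)\to{\rm tr}(AG)+\bar z^TA\bar z,\qquad \bar z_j=P(z\phi_j).$$

The same truncation shows that $\bar z^TA\bar z=\lim tE\,{\rm Var}_\Pi P(z\Delta_w)$. But $P(z\Delta_w)=-R(w)+O(\|\Delta_w\|^2)=O(R(w))$, so this limit is zero by the first fact. Each Bayes error is therefore smaller than the corresponding Gibbs error by $m^*/(2t)+o(1/t)$. ∎

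## References

Alexandrov, A. D. 1939. Almost everywhere existence of the second differential of a convex function and some properties of convex surfaces connected with it. *Leningrad State Univ. Ann., Math. Ser.* **6**, 3–35.

Amari, S., and Murata, N. 1993. Statistical theory of learning curves under entropic loss criterion. *Neural Comp.* **5**, 140–153.

Amari, S., Park, H., and Ozeki, T. 2006. Singularities affect dynamics of learning in neuromanifolds. *Neural Comp.* **18**, 1007–1065.

Bogachev, V. I., and Goldys, B. 2006. Second derivatives of convex functions in the sense of A. D. Aleksandrov on infinite-dimensional spaces with measure. *Math. Notes* **79**, 454–467.

Bolte, J., Daniilidis, A., and Lewis, A. S. 2011. Generic optimality conditions for semialgebraic convex programs. *Math. Oper. Res.* **36**, 55–70.

Christensen, J. P. R. 1972. On sets of Haar measure zero in abelian Polish groups. *Israel J. Math.* **13**, 255–260.

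Comte, G., Lion, J.-M., and Rolin, J.-P. 2000. Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.* **44**, 884–888.

Davis, D., Drusvyatskiy, D., and Jiang, L. 2024. Asymptotic normality and optimality in nonsmooth stochastic approximation. *Ann. Statist.* **52**, 1485–1508.

Dirksen, S. 2015. Tail bounds via generic chaining. *Electron. J. Probab.* **20**, no. 53.

Fukumizu, K. 2003. Likelihood ratio of unidentifiable models and multilayer neural networks. *Ann. Statist.* **31**, 833–851.

Hanneke, S., and Xu, M. 2025. Universal rates of ERM for agnostic learning. arXiv:2506.14110.

Hansen, N. R., and Sokol, A. 2014. Degrees of freedom for nonlinear least squares estimation. arXiv:1402.2997.

Hunt, B. R., Sauer, T., and Yorke, J. A. 1992. Prevalence: A translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* **27**, 217–238.

Krengel, U. 1985. *Ergodic Theorems.* De Gruyter, Berlin.

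Ledoux, M., and Talagrand, M. 1991. *Probability in Banach Spaces.* Springer, Berlin.

Matoušková, E., and Zajíček, L. 1998. Second order differentiability and Lipschitz smooth points of convex functionals. *Czechoslovak Math. J.* **48**, 617–640.

Mendelson, S. 2008. Obtaining fast error rates in nonconvex situations. *J. Complexity* **24**, 380–397.

Murata, N., Yoshizawa, S., and Amari, S. 1994. Network information criterion: Determining the number of hidden units for an artificial neural network model. *IEEE Trans. Neural Networks* **5**, 865–872.

Nagayasu, S., and Watanabe, S. 2022. Asymptotic behavior of free energy when optimal probability distribution is not unique. *Neurocomputing* **500**, 528–536.

Shapiro, A. 2000. Statistical inference of stochastic optimization problems. In *Probabilistic Constrained Optimization*, S. Uryasev, ed. Kluwer, Dordrecht.

Stein, E. M., and Strömberg, J.-O. 1983. Behavior of maximal functions in $\mathbf R^n$ for large $n$. *Ark. Mat.* **21**, 259–269.

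Takeuchi, K. 1976. Distribution of informational statistics and a criterion of model fitting (in Japanese). *Suri-Kagaku* **153**, 12–18.

Talagrand, M. 2014. *Upper and Lower Bounds for Stochastic Processes.* Springer, Berlin.

van den Dries, L., and Miller, C. 1996. Geometric categories and o-minimal structures. *Duke Math. J.* **84**, 497–540.

Watanabe, S. 2009. *Algebraic Geometry and Statistical Learning Theory.* Cambridge University Press, Cambridge.

Watanabe, S. 2010. Asymptotic learning curve and renormalizable condition in statistical learning theory. *J. Phys. Conf. Ser.* **233**, 012014.

Watanabe, S. 2018. *Mathematical Theory of Bayesian Statistics.* CRC Press, Boca Raton.

Whitney, H. 1935. A function not constant on a connected set of critical points. *Duke Math. J.* **1**, 514–517.
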